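# A Short Proof for Sliding-Window Submodular Maximization with Multi-Knapsack Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Li and Tan showed that a monotone submodular function can be maximized over a sliding window under $d$ knapsack constraints with ratio about $\frac{1}{2(d+1)}$ when costs are small, while storing few elements. Their proof analyzes an append-only algorithm and then a pruned histogram of its instances. We give a one-layer proof, based on a two-line update rule and one lemma with two cases. It improves the ratio to about $\frac{1}{d+2}$ and saves a logarithmic factor in time and space. The same inequalities also give the improved ratio for the original algorithm.

## 1 Introduction

Summarizing recent data under several budgets is naturally modeled as submodular maximization (SM) with a $d$-knapsack constraint (SMDK) over a sliding window. Let all budgets be $1$, let all costs lie in $[\gamma,\delta]$, and let $\theta$ be the ratio of the largest to the smallest positive utility. The main theorem of Wang, Li and Tan [13, Theorems 3 and 5] gives, for $\beta,\varepsilon\in(0,1)$, a deterministic one-pass algorithm with the guarantees in the first row below. We prove the second row, where

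$$\kappa=\max\{1-\delta,\tfrac12\}.$$

| | Ratio | Calls per element | Stored elements |
|---|---|---|---|
| [13] | $\frac{(1-\beta)(1-\delta)(1-\varepsilon)}{2(d+1)}$ | $O\left(\frac{\log\theta\,\log(d/\gamma)}{\beta\varepsilon}\right)$ | $O\left(\frac{\log\theta\,\log(d/\gamma)}{\beta\gamma\varepsilon}\right)$ |
| Theorems 1 and 2 | $\frac{\kappa}{(1+\varepsilon)(d+2)}$ | $O\left(\frac{\log(\theta/\gamma)}{\varepsilon}\right)$ | $O\left(\frac{\log(\theta/\gamma)}{\gamma\varepsilon}\right)$ |

Logarithms in complexity bounds are read as at least $1$. Every entry of the second row is at least as strong as the one above it. The bounds are worst-case, and the algorithm is not told $\gamma$, $\delta$ or $\theta$.

The simplification comes from giving one number $\tau$ two roles. It is the gain per unit cost required to accept an element, and it is also the utility at which the current set is closed and a new one begun. The two roles together make every set feasible. They also ensure that either we hold a good solution inside the window, or the last two sets bound the window's optimum.

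Our contributions are the following.

- We give a self-contained proof of the main theorem, with stronger bounds and with no histogram or append-only subroutine. The append-only guarantees of [13] follow too. (Section 4)
- As a supplement, we give a short analysis of the original algorithms KnapStream and KnapWindow. The main proof does not use it. (Section 5)

## 2 Related Work

**SM in the batch setting.** The ratio $1-1/e$ is attainable under a cardinality constraint [11] or one knapsack [12], and $1-1/e-\varepsilon$ is attainable for any fixed number of knapsacks [9].

**SM in data streams.** Thresholding marginal gains over a geometric grid of guesses goes back to [1, 10], and creating the guesses lazily to [1]. For SMDK, thresholds on gain per unit cost appear in [14, 13]. Our Lemma 1 restates the standard estimates of this line of work. For one knapsack, the append-only ratio $1/2-\varepsilon$ was recently obtained in [7].

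**SM over sliding windows.** Most algorithms adapt smooth histograms [4]; see [8] for subadditive functions in general. Chen, Nguyen and Zhang [5] turn an append-only $c$-approximation whose value never decreases into a $c/(2+\varepsilon)$-approximation over windows. Their reduction, applied after the append-only analysis of [13], is the shortest earlier proof of the main theorem known to us. For a cardinality constraint, Epasto et al. [6] obtain $1/3-\varepsilon$ rather than $1/4-\varepsilon$ by charging the optimum's budget only once. Our gain from $2(d+1)$ to $d+2$ has the same origin.

The closest technique is that of Borassi et al. For clustering [3], they keep two consecutive sketches for each guess of the optimum and restart when the guess is exceeded. Their earlier paper [2] gives a histogram-free method for maximization, including SM under a cardinality constraint. We know [2] only at the level of its abstract, and we claim no novelty for the restart scheme or for the cardinality case. Our contribution is to merge that scheme with the threshold rule into a direct proof for $d$ knapsacks.

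## 3 Preliminaries

### 3.1 Monotone Submodular Functions and $d$-knapsack Constraints

Let $f:2^V\to\mathbb R_{\ge0}$ with $f(\emptyset)=0$. Write $S+v=S\cup\{v\}$ and $\Delta(v|S)=f(S+v)-f(S)$. We assume that $f$ is monotone and submodular, meaning that $\Delta(v|S)\ge\Delta(v|T)\ge0$ whenever $S\subseteq T$. Telescoping gives

$$f(S\cup T)\le f(S)+\sum_{v\in T}\Delta(v|S)\qquad\text{and}\qquad f(S\cup T)\le f(S)+f(T).$$

Each element has costs $c_1(v),\dots,c_d(v)\in[\gamma,\delta]$, where $0<\gamma\le\delta\le1$. A set $S$ is *feasible* if $\sum_{v\in S}c_j(v)\le1$ for every $j$. In particular, singletons are feasible. Put $w(v)=\max_jc_j(v)$ and $w(S)=\sum_{v\in S}w(v)$. Since $c_j(v)\le w(v)\le\sum_ic_i(v)$,

$$w(S)\le1\ \Longrightarrow\ S\text{ is feasible}\ \Longrightarrow\ w(S)\le d.\tag{1}$$

### 3.2 SMDK in Data Stream Models

Elements $v_1,v_2,\dots$ arrive one at a time, and stored elements keep their arrival times. At time $t$ we must return a feasible subset of the window $A_t=\{v_s,\dots,v_t\}$, where $s=\max(1,t-W+1)$. The append-only model is the case $W=\infty$. We write $\mathrm{OPT}[A]$ for the largest utility of a feasible subset of $A$. As in [13], time is measured in calls to $f$ and space in stored elements.

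## 4 The Sliding Window Algorithm

### 4.1 The Algorithmic Description

For each threshold $\tau$ in the grid $G=\{(1+\varepsilon)^i:i\in\mathbb Z\}$, we keep a current set $C$, the previous set $P$, and the element $u$ that caused the last restart. Theorem 2 shows that few thresholds need explicit storage.

> **Algorithm 1: KnapRestart** (for each $\tau\in G$)
>
> Start with $(P,u,C)=(\emptyset,\mathrm{nil},\emptyset)$. When $v$ arrives:
>
> 1. **if** $f(C+v)>\tau$ **then** $(P,u,C)\leftarrow(C,v,\emptyset)$ (a *restart*);
> 2. **else if** $\Delta(v|C)\ge\tau w(v)$ **then** $C\leftarrow C+v$.

The *candidates* of $\tau$ at time $t$ are those of the sets

$$P,\quad C,\quad\{u\},\quad P+u,\quad C+u$$

that are feasible and contained in $A_t$. The last three are omitted if $u=\mathrm{nil}$. The output $S[A_t]$ is a candidate of largest utility over all thresholds.

### 4.2 Theoretical Analysis

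Lemma 1 records two standard estimates, and Lemma 2 applies them to a single threshold. Theorems 1 and 2 then give the ratio and the complexity.

Given $\tau>0$, say that $U$ *covers* $A$ if $\Delta(v|U)\le\tau w(v)$ for all $v\in A$. A set covers itself. By submodularity, every superset of a cover is a cover.

**Lemma 1.**

(a) *If $U$ covers $A$, then $\mathrm{OPT}[A]\le f(U)+d\tau$.*

(b) *Let $S$ be feasible, with $f(S)\ge\tau w(S)$ and $f(S+v)>\tau$. Then one of $S+v$, $S$, $\{v\}$ is feasible and has utility at least $\kappa\tau$.*

*Proof.* (a) For feasible $O\subseteq A$, we have $f(O)\le f(U\cup O)\le f(U)+\tau w(O)\le f(U)+d\tau$ by (1).

(b) If $S+v$ is feasible, take it. Otherwise (1) gives $w(S)>1-\delta$, so $f(S)\ge(1-\delta)\tau$. Also $f(S)+f(\{v\})>\tau$. Hence the better of $S$ and $\{v\}$ has utility at least $\kappa\tau$. ∎

**Lemma 2.** *Suppose that at time $t$ every candidate of $\tau$ has utility below $\kappa\tau$. Then $\mathrm{OPT}[A_t]\le(d+2)\tau$. If $A_t$ is the whole stream so far, then $\mathrm{OPT}[A_t]\le(d+1)\tau$.*

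*Proof.* Both lines of the algorithm preserve the inequalities

$$\tau w(S)\le f(S)\le\tau\qquad\text{for }S\in\{P,C\}.\tag{2}$$

Thus $P$ and $C$ are feasible by (1).

The restarting elements cut the rest of the stream into possibly empty *phases*. Each element of a phase was either added to that phase's set or failed the test in Line 2 against a subset of it. So $C$ covers the current phase, and $P$ covers the phase just before $u$.

**Case 1: $u=\mathrm{nil}$ or $u\notin A_t$.** The window lies in the current phase, so $C$ covers it. Lemma 1(a) and (2) give $\mathrm{OPT}[A_t]\le(d+1)\tau$.

**Case 2: $u\in A_t$.** No $S\in\{P,C\}$ can satisfy both $S\subseteq A_t$ and $f(S+u)>\tau$, since Lemma 1(b) would then give a candidate of utility at least $\kappa\tau$. We use this twice.

- The elements of $C$ arrived after $u$, so $C\subseteq A_t$. Hence $f(C+u)\le\tau$.
- The restart at $u$ means that $f(P+u)>\tau$. Hence $P\not\subseteq A_t$.

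So the window begins after some element of $P$. It is therefore not the whole stream, and it lies within the last two phases together with $u$. Thus $P\cup(C+u)$ covers $A_t$. This set has utility at most $2\tau$, and Lemma 1(a) gives $\mathrm{OPT}[A_t]\le(d+2)\tau$. ∎

**Theorem 1.** *At every time $t$,*

$$f(S[A_t])\ \ge\ \frac{\kappa}{(1+\varepsilon)(d+2)}\,\mathrm{OPT}[A_t].$$

*In the append-only model, $d+2$ can be replaced by $d+1$.*

*Proof.* Let $a=f(S[A_t])$. Lemma 2 applies to every $\tau\in G$ with $\tau>a/\kappa$. The infimum of these thresholds is at most $(1+\varepsilon)a/\kappa$, also when $a=0$. ∎

**Theorem 2.** *KnapRestart can be run in one pass with $O\big(\frac{\log(\theta/\gamma)}{\varepsilon}\big)$ calls per element, including those for the output, and $O\big(\frac{\log(\theta/\gamma)}{\gamma\varepsilon}\big)$ stored elements.*

*Proof.* An element with $f(\{v\})=0$ changes no state, so we skip it. Among the other elements seen so far, let $v'$ be the latest, $m$ the least value of $f(\{v\})$, and $M$ the greatest value of $f(\{v\})/w(v)$.

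- If $\tau<m$, every element caused a restart, so the state is $(\emptyset,v',\emptyset)$.
- If $\tau>M$, every element had $f(\{v\})<\tau w(v)\le\tau$, so the state is still the initial one.

We therefore store only $v'$ and the states for $\tau\in G\cap[m,M]$. When an arrival widens this interval, the new thresholds receive their known states before it is processed.

Since $M/m\le\theta/\gamma$, there are $O(\log(\theta/\gamma)/\varepsilon)$ stored thresholds. Each needs $O(1)$ calls per step. Each holds at most $2/\gamma+1$ elements, because $P$ and $C$ are feasible. ∎

This completes the proof of the main theorem.

**A Comparison with [13] and [5].** Both earlier routes need the estimates of Lemma 1 and a count of thresholds. They use these to prove an append-only theorem, and then add a second layer. That layer needs a list of checkpoints, a pruning rule, an invariant relating neighboring checkpoints at an earlier time, monotonicity of the output in time, and a count of checkpoints. Lemma 2 replaces both the append-only theorem and that layer.

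### 4.3 Optimization and Discussion

**Append-only streams.** Keep the best singleton $v_{\max}$ as an extra candidate and discard all thresholds $\tau\le f(\{v_{\max}\})$. The proof of Theorem 1 uses only thresholds above the output's utility, and none of these has been discarded. As $M\le f(\{v_{\max}\})/\gamma$, the bounds become $O(\log(1/\gamma)/\varepsilon)$ calls and $O(\log(1/\gamma)/(\gamma\varepsilon))$ elements. This gives the guarantees of [13, Theorems 1 and 2].

**A window-local bound.** One may also read $\theta$ in [13] as the utility ratio between the first and last checkpoints at time $t$. That ratio is at least $\theta_t=\max_{v\in A_t}f(\{v\})/f(\{v_t\})$. Two extra rules give Theorem 2 at time $t$ with $\theta_t$ in place of $\theta$.

1. After a restart with $f(\{u\})>\tau$, empty $P$. Lemma 2 is unaffected, because it needs $P$ only when $u\in A_t$, and its hypothesis then forces $f(\{u\})<\tau$.
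2. Reinitialize $\tau$ whenever all $v\in A_t$ satisfy $f(\{v\})<\tau w(v)$. One timestamp per threshold, recording the last violation, detects this. The resulting state is that of a run begun at the first element of $A_t$. Lemma 2 applies to that run for this and all later windows.

After step $t$, every $\tau<f(\{v_t\})$ has state $(\emptyset,v_t,\emptyset)$ and timestamp $t$. Every $\tau>\max_{v\in A_t}f(\{v\})/w(v)$ has the initial state. Only the thresholds in between need storage or calls, and they span a ratio of at most $\theta_t/\gamma$.

## 5 The Original Algorithms

The theorems of [13] are stated for two specific algorithms. We now derive those statements from Lemma 1 as well.

### 5.1 The Algorithmic Description

An instance $\mathcal H(x)$ of **KnapStream** reads $v_x,v_{x+1},\dots$. For each $\tau$ with $(d+1)\tau\in G$, it grows a set $S_\tau$ from $\emptyset$. It adds $v$ if $\Delta(v|S_\tau)\ge\tau w(v)$ and $S_\tau+v$ is feasible. It outputs the best of its stored sets and the singletons it has read. Let $f[x,t]$ be the utility of this output at time $t$.

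The instance stores $S_\tau$ only for $m'/(d+1)\le\tau\le M'$. Here $M'$ is the largest ratio $f(\{v\})/c_j(v)$ it has read, and $m'$ is the utility of the element attaining it. Sets above this range would be empty, and $m'$ never exceeds the best singleton utility. So for $\tau>f[x,t]$, we may regard $S_\tau$ as maintained throughout $[x,t]$.

**KnapWindow** starts an instance, called a *checkpoint*, at every time step. It drops the oldest checkpoint when the second oldest also precedes the window. It deletes the middle one of three consecutive checkpoints $x<y<z$ whenever $f[z,t]\ge(1-\beta)f[x,t]$. It answers with the oldest checkpoint inside the window.

Like the proof in [13], we take $f[x,t]$ to be nondecreasing in $t$. Since KnapStream discards sets, we enforce this by letting each instance retain its best output so far, as suggested in [5].

### 5.2 Theoretical Analysis

**Lemma 3.** *If $\kappa\tau>f[x,t]$, then the set $S_\tau$ of $\mathcal H(x)$ at time $t$ has utility below $\tau$ and covers $\{v_x,\dots,v_t\}$.*

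*Proof.* First, $f(S_\tau)\le f[x,t]<\tau$. Every earlier value $S$ of $S_\tau$ is feasible and satisfies $f(S)\ge\tau w(S)$. Suppose $v$ passed the gain test against $S$ but $S+v$ was infeasible. Then $f(S+v)\ge\tau w(S+v)>\tau$ by (1). By Lemma 1(b), $S$ or $\{v\}$ has utility at least $\kappa\tau$, so $f[x,t]\ge\kappa\tau$, a contradiction. Hence every element was added or failed the gain test. ∎

**Theorem 3.** *KnapStream has ratio $\frac{\kappa}{(1+\varepsilon)(d+1)}$. KnapWindow has ratio $\frac{(1-\beta)\kappa}{(1+\varepsilon)(d+2)}$ and the complexities in the first row of the table in Section 1.*

*Proof.* The first claim follows from Lemmas 3 and 1(a) by taking the infimum over $\tau$, as in Theorem 1.

For KnapWindow, let $z$ be the answering checkpoint and let $a=f[z,t]$. If the window starts at $z$, the first claim applies. Otherwise the window starts strictly between $z$ and the preceding checkpoint $x$. These two became neighbors through a deletion at some time $t'\in[z,t]$, so

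$$(1-\beta)f[x,t']\le f[z,t']\le a.$$

For every threshold with $\kappa\tau>a/(1-\beta)$, Lemma 3 applies to $\mathcal H(x)$ at time $t'$ and to $\mathcal H(z)$ at time $t$. The union of the two sets covers $A_t$ and has utility at most $2\tau$. Thus $\mathrm{OPT}[A_t]\le(d+2)\tau$, and we again take the infimum.

After pruning, utilities shrink by a factor $1-\beta$ every two checkpoints, so $O(\log\theta/\beta)$ checkpoints remain. Since $M'/m'\le1/\gamma$, each has $O(\log(d/\gamma)/\varepsilon)$ sets. Each set holds at most $1/\gamma$ elements and needs $O(1)$ calls per step. ∎

## 6 Conclusion

Using one threshold both to accept elements and to restart reduces sliding-window SMDK to the two cases of Lemma 2. The resulting guarantees imply those of [13], with a better ratio and one fewer logarithmic factor. We do not know whether the append-only denominator $d+1$ can be reached over sliding windows with comparable space.
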